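# The Curse of Dimensionality for the Fokker-Planck Equation with a Convex Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistency methods solve the Fokker-Planck equation (FPE) by learning its velocity field, with the aim of reaching high dimensions. A small training loss is known to certify an accurate solution. We prove that attaining a small loss can be exponentially expensive. This happens even for a Gaussian initial law and a smooth, time-independent, strongly convex potential whose condition number is arbitrarily close to one. Over a horizon $O(\log d)$, reducing the self-consistency loss or the velocity error to a fixed constant per coordinate requires $2^{\Omega(d)}$ queries to the potential. The bound is unconditional, and it also holds for methods that approximate the density directly. For flows started at the minimizer, we prove a bound exponential in a power of the condition number. With the horizon and all regularity constants independent of $d$, accurate velocity networks must have size $2^{\Omega(d)}$, assuming exponentially hard local one-way functions. In all these instances the solution can be sampled in polynomial time.

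## 1 Introduction

We study the Fokker-Planck equation on $\mathbb R^d$, written as a continuity equation,
$$
\partial_t\alpha_t+\operatorname{div}(\alpha_t f^*_t)=0,\qquad f_t^*=-\nabla V-\nabla\log\alpha_t,\qquad 0\le t\le T, \tag{1}
$$
with the initial condition
$$
\alpha_0=\mathcal N(0,sI). \tag{2}
$$
Here $V$ is a given potential and $f^*$ is the underlying velocity field. The density $\alpha_t$ is the law of the Langevin diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. It is also the Wasserstein gradient flow of the relative entropy with respect to the Gibbs measure (Jordan et al., 1998).

Simulating the diffusion gives samples, but it does not give the density, the entropy or the probability current. Many solvers have been designed to supply these quantities in high dimension. They include neural JKO schemes (Mokrov et al., 2021), parametric flows (Liu et al., 2022) and score-based physics-informed networks (Hu et al., 2024). Shen et al. (2022) proposed to learn $f^*$ by minimizing a *self-consistency* loss, and proved that this loss controls the Wasserstein error. Boffi and Vanden-Eijnden (2023) and Shen and Wang (2023) obtained relative entropy bounds from the plain $L^2$ residual, and Li et al. (2023) made the training scalable. The recent analysis of Li and Liu (2026) bounds the loss by approximation, optimization and discretization errors. These results leave open whether a small loss can be reached at a cost polynomial in $d$.

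For a well-conditioned convex potential one would expect that it can. The equilibrium can be sampled in polynomial time (Dalalyan, 2017), and even with $d^{o(1)}$ queries (OpenAI, 2026). Networks also overcome the curse of dimensionality for the backward Kolmogorov equation (Jentzen et al., 2021). In this work we show that the expectation is false. Our main contribution is the following.

> For every $\kappa>1$ there is $\varepsilon>0$ such that, for some $s=d^{O(1)}$ and $T=O(\log d)$, any algorithm that reaches self-consistency loss $\varepsilon d$ on all potentials with $I\preceq\nabla^2V\preceq\kappa I$ makes $2^{\Omega(d)}$ queries to $V$. The same holds for approximating the velocity $f^*$ or the density $\alpha_T$.

The bound does not depend on the architecture or the training procedure. We extend it to the initialization $\mathcal N(0,I/\kappa)$ that is standard in log-concave sampling. We also prove a conditional lower bound on network size in which every parameter of the equation is independent of $d$.

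The gap between sampling a distribution and evaluating its density goes back to Kearns et al. (1994). Scores can be hard to learn from samples (Song, 2024; Chewi et al., 2025). They can also be hard to compute for distributions that are easy to sample, under conjectured information-computation gaps (Montanari and Vu, 2025). Dogariu and Bruna (2026) give lower bounds for shallow score networks, and Gupta et al. (2024) derive hardness of posterior sampling from one-way functions. Chen et al. (2022) use local pseudorandom generators to build hard generative models. In these works the difficulty is placed in a data distribution or a measurement. In ours, the initial law is Gaussian and the equilibrium is explicit and log-concave, so the difficulty has to be created by a contractive gradient dynamics.

Our reductions use three known ideas: reversing a diffusion with its score and bounding the error by Girsanov's theorem (Chen et al., 2023), measuring inversion in relative entropy (Agrawal et al., 2019), and the incompressibility of pseudorandom strings (Yao, 1982). There are two new ingredients. The first is a convex potential whose Langevin diffusion evaluates a Boolean function and then erases the input. The second is a reversal argument that tolerates a loss proportional to $d$ and needs no quantitative regularity of the learned field.

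## 2 Preliminaries

**Potentials.** Let $\mathcal V_d(\kappa)$ be the set of smooth $V:\mathbb R^d\to\mathbb R$ with $\nabla V(0)=0$ and $I\preceq\nabla^2V\preceq\kappa I$. Shen et al. (2022) work on a torus. We use $\mathbb R^d$ because a torus carries no nonconstant convex function.

**Accuracy of a Velocity Field.** For a measurable field $f$, the velocity error is
$$
\mathcal E(f)=\int_0^T\!\!\int|f_t-f_t^*|^2\alpha_t\,dx\,dt .
$$
It equals the $L^2$ error of the corresponding estimate of the score $\nabla\log\alpha_t$.

Call $f$ *regular* if it is continuous and its spatial derivatives of orders one to three are continuous and bounded. The bounds may be arbitrarily large. Let $\rho_t^f$ be the push-forward of $\alpha_0$ by the flow of a regular $f$. The self-consistency loss is
$$
R(f)=\int_0^T\!\!\int|f_t+\nabla V+\nabla\log\rho^f_t|^2\rho_t^f\,dx\,dt ,
$$
and we set $R(f)=\infty$ for other fields. The loss of Shen et al. (2022) adds derivatives of the residual, so it is at least $R(f)$. We call $f$ **$\varepsilon$-accurate** if
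$$
\mathcal L(f):=\min\{\mathcal E(f),R(f)\}\le\varepsilon d .
$$

**Accuracy of a Density.** We use one weak criterion that covers several common ones. A function $\rho\ge0$ with $\int\rho\le1$ is **$\varepsilon$-accurate** for $\alpha_T$ if some probability density $\mu$ satisfies
$$
W_2^2(\mu,\alpha_T)\le\varepsilon d,\qquad H(\mu)\ge H(\alpha_T)-\varepsilon d,\qquad \mu\{\rho\ge e^{-\varepsilon d}\mu\}\ge\tfrac14, \tag{3}
$$
where $H$ is the entropy. Corollary 7 lists examples.

**Solvers and Networks.** A query at a point returns $V$ and all its derivatives there. A *solver* is a randomized query algorithm that, for each value of its random seed, computes a measurable function. A velocity solver computes a field $f$. A density solver computes a function $\rho\ge0$ with $\int\rho\le1$. The *cost* is the maximal number of queries used for training plus one evaluation. All other computation is free. A solver has *accuracy $\varepsilon$* on a class if, for each $V$ in the class, its output is $\varepsilon$-accurate with probability at least $1/2$.

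A *network* is a feed-forward network with rational weights and activations from a fixed finite list of Lipschitz, polynomial-time computable functions. Its *size* is the length of its binary description. Its depth is unrestricted.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$. The Fisher information is $\mathrm{FI}(\mu)=\int|\nabla\log\mu|^2\mu$, the binary entropy is $h_2$, and the Hamming distance is $d_H$. Signs are taken coordinatewise, with $\operatorname{sign}0=1$. A process $X$ has *backward drift* $D_t$ if
$$
X_{T-r}-X_T-\int_{T-r}^TD_t\,dt
$$
is $\sqrt2$ times a Brownian motion in the filtration of $r\mapsto X_{T-r}$.

**Standard Tools.** We use the following facts.

- **(G)** Let $dX_t=(a^0_t+a^1_tX_t+u_t)dt+\sqrt2\,dB_t$. Here $a^0$ is continuous and known at the initial time, $a^1$ is bounded and deterministic, and $u$ is adapted. Conditionally on the initial $\sigma$-field, the relative entropy of the path law with respect to the case $u=0$ is at most $\frac14\mathbb E\int|u|^2$. Conversely, a path law of finite relative entropy has such a representation in its own filtration, with $\frac14\mathbb E\int|u|^2$ at most that entropy (Föllmer, 1986; Léonard, 2012).
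- **(T)** Let $dX_t=a(t,X_t)dt+\sqrt2\,dB_t$, where $a$ is locally Lipschitz in space with linear growth and $X_0$ is a nondegenerate Gaussian. If $\rho_t$ is the density of $X_t$, then $X$ has backward drift $(-a+2\nabla\log\rho_t)(X_t)$ (Föllmer, 1986; Cattiaux et al., 2023).
- **(H)** $H(\nu)\le H(\mu)+W_2(\mu,\nu)\sqrt{\mathrm{FI}(\mu)}$ (Otto and Villani, 2000).
- **(P)** For any event $\mathcal A$, data processing gives $\mathrm{KL}(P,Q)\ge P(\mathcal A)\log(1/Q(\mathcal A))-h_2(P(\mathcal A))$.

## 3 Methodology

A map $F:\{\pm1\}^n\to\{\pm1\}^{2n}$ is *$k$-local* if each output $F_j$ depends only on a set $\mathcal I_j$ of at most $k$ inputs, and each input belongs to at most $k$ of these sets. We build a potential whose diffusion turns a uniform string $U$ into $F(U)$. We then turn a solution of the FPE into an attack on $F$.

### 3.1 Designing a Convex Potential that Computes

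Fix $\kappa\in(1,2]$. Put $\sigma=(\kappa-1)/4$ and $\lambda_i=1+i\sigma$ for $i=1,2,3$. Choose smooth functions on $\mathbb R$ as follows.

- $v$ is even, $v(0)=0$ and $\lambda_1\le v''\le\lambda_3$. Moreover $v''=\lambda_1$ on $[-2,2]$ and $v''=\lambda_3$ outside $[-3,3]$.
- $\psi$ has compact support, $\psi(u)=\lambda_1u$ on $[-2,2]$, and $|\psi''|\le\sigma/2$.
- $\chi$ takes values in $[0,1]$, vanishes on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$.
- $\Theta$ takes values in $[0,1]$, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

We build them from the usual cutoff $e^{-1/u}$, so that they and their derivatives are polynomial-time computable.

Throughout, $C$ and $c$ denote positive constants depending only on this $\kappa$. **We choose a large $b$, then a large $M$, and then require $n\ge n_0(\kappa,b,M)$ and $1\le k\le4n$.** All statements about the construction are made under this convention. Set
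$$
\gamma=b^{-8},\quad\theta=b^{-4},\quad p=Mk,\quad A=p^{5/\sigma},\quad S=p^3A,\quad \sqrt s=2SA^{\lambda_2}.
$$
For $z=(x,y)\in\mathbb R^n\times\mathbb R^{2n}$ define
$$
G_j(x)=F_j(\operatorname{sign}x)\prod_{i\in\mathcal I_j}\chi\Big(\frac{x_i}{pA}\Big),\qquad \vartheta(x)=\Theta\Big(\frac{|x|^2}{nS^2}\Big),
$$
$$
V_F(z)=\frac{\lambda_2}2|x|^2+A^2\sum_jv\Big(\frac{y_j}A\Big)-\vartheta(x)\,A^2\sum_j\psi\Big(\frac{y_j}A\Big)G_j(x). \tag{4}
$$

The diffusion passes through three phases. First, $y$ contracts at rate $\lambda_3>\lambda_2$ and becomes much smaller than $x$. A coupling too weak to affect convexity then moves $y$ to $A\,F(\operatorname{sign}x)$. Finally, $\vartheta$ switches the coupling off. At this scale $y$ contracts at rate $\lambda_1<\lambda_2$, so $x$ is lost in the noise while $y$ can still be read.

To fix the horizon, let $t_1=\log A$, $r(t)=2e^{-\lambda_2(t-t_1)}$ and $\bar\vartheta(t)=\Theta(r(t)^2)$. Then $\bar\vartheta=1$ before $t_1$ and $\bar\vartheta=0$ after $t_1+1$. Let $\varphi'=\lambda_1(\bar\vartheta-\varphi)$ with $\varphi(0)=1$. Define $T_0\ge t_1+1$ by $A\varphi(T_0)=b$, and put $T=T_0+\theta$. We have $0<\varphi\le1$ and
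$$
e^{-\lambda_1(T_0-t_1)}\le b/A,\qquad T\le2\log A+2. \tag{5}
$$
Neither $s$ nor $T$ depends on $F$ or on $n$. The propositions of this section are proved in Appendices A to C.

**Proposition 1.** *If $F$ is $k$-local, then $V_F\in\mathcal V_{3n}(\kappa)$ and $|\nabla_xV_F-\lambda_2x|\le CA\sqrt n$. One evaluation of $F$ suffices to answer a query to $V_F$. For fixed $\kappa,k,M$ and $j\ge2$, the norms $\|\nabla^jV_F\|_{\rm op}$ and $\|\nabla^j\Delta V_F\|_{\rm op}$ are bounded uniformly in $z$ and $n$.*

Let $z_t=(x_t,y_t)$ be the Langevin diffusion of $V_F$ started from $\mathcal N(0,sI)$, and put
$$
U=\operatorname{sign}x_0,\qquad w=F(U).
$$
Let $\xi_t$ and $\zeta_t$ be stationary Ornstein-Uhlenbeck processes with rates $\lambda_2$ and $\lambda_1$. They are driven by the same noise as $x_t$ and $y_t$, and their initial values are independent of everything else. In particular, they are independent of $U$.

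**Proposition 2.** *We have $\|x_t-e^{-\lambda_2t}x_0\|\le CA\sqrt n$ for all $t$, and*
$$
\|z_{T_0}-(\xi_{T_0},\,bw+\zeta_{T_0})\|^2\le\gamma n .
$$

### 3.2 Self-Consistency and Time Reversal

A loss of order $d$ does not force $\rho^f_t$ to be close to $\alpha_t$ in total variation. So we cannot transfer the bound on the residual from one measure to the other. Instead we use a diffusion whose forward drift is almost $-\nabla V$ and whose backward drift is almost computable from $f$.

**Proposition 3.** *Let $V$ be smooth and convex with bounded Hessian, and let $X$ be its Langevin diffusion with initial law (2). If $\mathcal L(f)<\infty$, there is a process $X'$ with $X'_0=X_0$ and*
$$
dX'_t=(-\nabla V(X_t')+e_t)\,dt+\sqrt2\,dB_t
$$
*whose backward drift is $-(\nabla V+2f_t)(X_t')+\bar e_t$. Both $e_t$ and $\bar e_t$ are functions of $(t,X'_t)$, and*
$$
\int_0^T\|e_t\|^2dt\le\mathcal L(f),\qquad\int_0^T\|\bar e_t\|^2dt\le4\mathcal L(f),\qquad\|X_t'-X_t\|^2\le t\,\mathcal L(f).
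$$
*If $\nabla^2V\succeq I$, then also $\|X'_t-X_t\|^2\le\mathcal L(f)$.*

### 3.3 Turning a Solution into a Test

For later use we allow any $d\ge3n$. Write points as $(x,y,\tau)$ with $\tau\in\mathbb R^{d-3n}$, and let $V_F$ ignore $\tau$. For $t\ge T_0$, let $K_{w,t}$ be the Gaussian density with mean $(0,bw,0)$ and covariance
$$
\Sigma_t=\operatorname{diag}\big(\lambda_2^{-1}I,\ \lambda_1^{-1}I,\ (s+2T_0)I\big)+2(t-T_0)I .
$$
Each test below receives a string $w\in\{\pm1\}^{2n}$.

**The Velocity Test.** Put
$$
J=sn+d,\qquad\eta=\frac{\gamma n}{JT},\qquad h=\eta^3,\qquad N=\Big\lfloor\frac{T-1}h\Big\rfloor-1 .
$$
Draw $\omega$ uniformly from $[0,h)$ and let $r_j=1+\omega+jh$, so that $r_N\in[T-\theta/2,T]$. Draw $Y_N\sim K_{w,r_N}$. With independent standard Gaussians $Z_j$, compute
$$
Y_{j-1}=Y_j-h\,(\nabla V_F+2f_{r_j})(Y_j)+\sqrt{2h}\,Z_j,\qquad j=N,\dots,1. \tag{6}
$$
Take the signs of the $x$-block of $Y_0$ and flip each independently with probability $b^{-2}$. Call the result $\hat U$. Accept if $F(\hat U)=w$.

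**The Density Test.** Draw $Y=(x,y,\tau)\sim K_{w,T}$. Accept if
$$
\rho(Y)\ge2^{-n}e^{-n/b}K_{w,T}(Y)\quad\text{and}\quad d_H(\operatorname{sign}y,w)\le n/b. \tag{7}
$$

## 4 Analysis

In this section we show that an accurate solution makes the corresponding test recognize outputs of $F$, which is impossible at low cost for suitable $F$. We begin with an assumption that is used only in Theorem 6.

**Assumption 1 (Hard local functions).** *There are constants $k$ and $c_0>0$ and $k$-local maps $F_n:\{\pm1\}^n\to\{\pm1\}^{2n}$ such that, for large $n$ and uniform $U$, no randomized Boolean circuit of size $2^{c_0n}$ does the following.*

*(a) It finds a preimage of $F_n(U)$ with probability at least $2^{-c_0n}$.*

*(b) It accepts $F_n(U)$ with probability at least $2^{-c_0n}$, and accepts a uniform string with probability at most $2^{-n/2}$.*

Part (a) follows from the existence of exponentially hard local one-way functions. Part (b) follows from the existence of exponentially strong local pseudorandom generators with linear stretch. See Goldreich (2000) and Applebaum (2017) for these hypotheses. They usually bound only the number of inputs per output. Fixing the inputs whose degree exceeds a large constant gives our two-sided locality. It costs a factor $2^{\delta n}$ in probability, with $\delta$ as small as we like.

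Our main result is the following.

**Theorem 4 (main result).** *For every $\kappa\in(1,2]$ there are $\varepsilon>0$ and $C_0$ with the following property. Let $d=3n$ and $C_0\le k\le n$. There are $s\in[1,k^{C_0}]$ and $T\le C_0\log k$ such that every velocity or density solver for (1)–(2) with accuracy $\varepsilon$ on $\mathcal V_d(\kappa)$ has cost at least $2^{k/3}$. In particular, $k=n$ gives the bound $2^{d/9}$.*

The cost is already superpolynomial for $k=\lceil\log^2d\rceil$, where $s$ is polylogarithmic and $T=O(\log\log d)$. The initial law in Theorem 4 is wider than the equilibrium. For large condition numbers this is unnecessary.

**Theorem 5 (start at the minimizer).** *There is a universal $C_1$ such that, for $\bar\kappa\ge C_1$, $d\ge\bar\kappa^5$ and $\alpha_0=\mathcal N(0,I/\bar\kappa)$, the following holds for some $T\le1$. Every velocity or density solver with accuracy $\bar\kappa^{-4}$ on $\mathcal V_d(\bar\kappa)$ has cost at least $2^{\bar\kappa^{1/C_1}}$.*

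The next result concerns representation, so it allows unlimited training.

**Theorem 6 (dimension-free parameters).** *Suppose Assumption 1(a) holds, and let $\kappa\in(1,2]$. There are constants $s,T,\varepsilon,c_1>0$ and potentials $V_d\in\mathcal V_d(\kappa)$, for all large $d=3n$, with these properties.*

1. *Given $F_n$, both $V_d$ and $\nabla V_d$ are computable in polynomial time. For each $j\ge2$, the norms $\|\nabla^jV_d\|_{\rm op}$ and $\|\nabla^j\Delta V_d\|_{\rm op}$ are bounded uniformly in $d$.*
2. *Every network $f$ with $\mathcal L(f)\le\varepsilon d$ has size at least $2^{c_1d}$.*
3. *Under Assumption 1(b), so does every network that computes $\rho$ or $\log\rho$ for an $\varepsilon$-accurate $\rho$.*

*Items 2 and 3 also hold for suitable potentials in $\mathcal V_d(\bar\kappa)$ with $\alpha_0=\mathcal N(0,I/\bar\kappa)$, where $\bar\kappa$ is a sufficiently large constant.*

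**Corollary 7.** *Let $\varepsilon d\ge4$. The lower bounds for densities apply to each of the following:*

1. *a function within $L^1$ distance $1/2$ of $\alpha_T$, after replacing it by half its positive part;*
2. *a probability density $\rho$ with $\mathrm{KL}(\alpha_T,\rho)\le\varepsilon d/2$;*
3. *a probability density $\rho$ with $W_2^2(\rho,\alpha_T)\le\min\{\varepsilon d,\ \varepsilon^2d^2/\mathrm{FI}(\rho)\}$;*
4. *in Theorem 4, the JKO iterate at time $T$ with any step $T/m\le c\varepsilon/s$.*

Item 3 does not depend on the choice of loss. Suppose $\nabla f$ and $\nabla\operatorname{div}f$ are bounded by a constant $L_f$, as Shen et al. (2022) assume. Then $\mathrm{FI}(\rho_T^f)=O_{L_f,T,s}(d)$ by equation (13) below. Hence any such flow with a sufficiently small Wasserstein error per coordinate has an $\varepsilon$-accurate density.

For densities, the dependence on $s$ in Theorem 4 has the right form.

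**Proposition 8.** *For $s\ge1$, $T\le s$ and $\varepsilon\in(0,1)$, some density solver with accuracy $\varepsilon$ on $\mathcal V_d(2)$ has cost $(2ds/\varepsilon)^{O(s/\varepsilon^3)}$.*

**Remark.** For the parameters of Theorem 4, the logarithm of the optimal cost of a density solver thus lies between $s^{\Omega(1)}$ and $O(s\log(ds))$. For fixed $s$ and $T$, polynomially many queries suffice, so item 3 of Theorem 6 cannot come from a query argument.

We now prove Theorem 4. The proof compares the three systems in Table 1.

*Table 1: The three systems.*

| | Direction | Drift | Starting point |
|---|---|---|---|
| Langevin diffusion $X$ | forward | $-\nabla V_F$ | $\mathcal N(0,sI_d)$ |
| Witness $X'$ | forward | $-\nabla V_F+e$ | close to $X_0$ |
| Test chain $Y$ | backward | $-\nabla V_F-2f$ | $K_{w,r_N}$ |

A **witness** is an adapted process $X'=(x',y',\tau')$ that is driven by the same Brownian motion as $X$, has drift $-\nabla V_F(X'_t)+e_t$, and satisfies
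$$
\sup_{t\le T}\|X'_t-X_t\|^2\le\gamma n,\qquad\int_0^T\|e_t\|^2dt\le\gamma n. \tag{8}
$$
It is a **witness for $f$** if it also has a backward drift $D_t=D(t,X_t')$ with
$$
\int_0^T\|D_t-\hat D_t\|^2dt\le\gamma n,\qquad\hat D_t:=-(\nabla V_F+2f_t)(X'_t). \tag{9}
$$
The strings $U$ and $w$ are always defined from $X$.

The first lemma shows that the final state of a witness can be simulated from $w$, and nearly determines $w$. Its full proof is in Appendix D.

**Lemma 9.** *For every witness and every $t\in[T-\theta/2,T]$,*
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t'\mid w),K_{w,t}\big)\le\frac{Cn}{b^2},\qquad H(w\mid X'_t)\le\frac{Cn\log b}{b^2},
$$
$$
\|y'_t-bw\|^2\le Cn,\qquad\|\Sigma_t^{-1/2}(X'_t-(0,bw,0))\|^2\le Cd .
$$
*For $t\le2$ we have $\mathbb E\,d_H(\operatorname{sign}x'_t,U)\le n/b^2$.*

*A sketch of the proof.* Proposition 2 places $X'_{T_0}$ near a Gaussian centered at $(0,bw,0)$. We spread the discrepancy over $[T_0,t]$ as an additional drift and apply (G).

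The second lemma lets us discretize time without bounds on the derivatives of $f$. Its full proof is in Appendix E.

**Lemma 10.** *The backward drift of a witness for $f$ satisfies*
$$
\frac1h\int_1^T\int_t^{(t+h)\wedge T}\|D_t-D_{t'}\|^2\,dt'\,dt\le C\gamma n .
$$

*A sketch of the proof.* Given a slightly earlier position $X'_r$, the reversed process is close in relative entropy to a Brownian bridge toward $X_r'$. Thus $D_t$ is close to $(m_t-X_t')/(t-r)$, where $m_t$ is the conditional mean of $X'_r$ given the future. Since $m_t$ is a backward martingale, its squared increments telescope.

These two lemmas give the central step, in which an accurate velocity field inverts $F$.

**Lemma 11.** *If $f$ has a witness, the velocity test finds a preimage of $F(U)$ with probability at least $e^{-n/b}$.*

*Proof.* Let $P$ be the law of $(\omega,w,X'_{r_N},\dots,X'_{r_0},U)$, with $\omega$ independent of the processes. Let $Q$ be the law of $(\omega,w,Y_N,\dots,Y_0,\hat U)$ when the test receives $F(U)$. The pair $(\omega,w)$ has the same law under both. By the chain rule, $\mathrm{KL}(P,Q)$ is a sum of three terms.

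The first term compares $\mathrm{Law}(X'_{r_N}\mid w)$ with $K_{w,r_N}$. It is at most $Cn/b^2$ by Lemma 9.

The second term compares the law of $(X'_{r_{N-1}},\dots,X'_{r_0})$ given $(w,X'_{r_N})$ with the chain (6). The transitions of that chain do not depend on $w$. Removing $w$ from the conditioning therefore lowers this term by a conditional mutual information, which is at most $H(w\mid X'_{r_N})\le Cn\log b/b^2$. To bound what remains, apply (G) to the reversed process on each grid interval. This gives
$$
\frac14\,\mathbb E_\omega\sum_{j=1}^N\int_{r_{j-1}}^{r_j}\|D_t-\hat D_{r_j}\|^2dt
\le\frac1{4h}\int_1^T\!\int_t^{(t+h)\wedge T}\|D_t-\hat D_{t'}\|^2dt'\,dt\le C\gamma n .
$$
The first inequality holds because the grid point following $t$ is uniform on $[t,t+h)$. The second follows from Lemma 10 and (9).

The third term compares the conditional law of $U$ with the random sign flips. It is at most the cross-entropy
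$$
2\log b\cdot\mathbb E\,d_H(\operatorname{sign}x'_{r_0},U)+n\log\frac1{1-b^{-2}}\le\frac{Cn\log b}{b^2}.
$$

Hence $\mathrm{KL}(P,Q)\le Cn\log b/b^2\le n/b$. Under $P$, the last entry is a preimage of $w$ with probability one. Fact (P) completes the proof. ∎

The counterpart for densities is proved in Appendix F.

**Lemma 12.** *For any $\rho\ge0$ with $\int\rho\le1$, the density test accepts a uniform string with probability at most $2^{-2n/3}$. Suppose also that $\rho$ is $\varepsilon$-accurate for the law of $X_T'$, where $X'$ is a witness and $\sqrt\varepsilon\,d\le n/b^2$. Then the test accepts $F(U)$ with probability at least $e^{-n/b}$.*

It remains to choose $F$. For $40\le k\le n$, split the inputs into $\lfloor n/k\rfloor$ blocks with sizes in $[k,2k)$. On a block of size $m$, use an independent uniformly random function $\{\pm1\}^m\to\{\pm1\}^{2m}$. The resulting $F$ is $4k$-local. Appendix G proves the following.

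**Lemma 13.** *Suppose a test evaluates this random $F$ at most $2^{k/2}$ times and accepts an independent uniform string with probability at most $2^{-n/2}$. Then it accepts $F(U)$ with probability at most $2^{-n/8}$. Both probabilities include the choice of $F$.*

*Proof of Theorem 4.* Fix $b\ge20$ and $M$ large enough for the preceding results, and put $\varepsilon=\gamma/12$. Apply the construction to the random $F$ above, with locality $4k$. Then $s$ and $N$ are bounded by fixed powers of $k$, and $T=O(\log k)$.

Suppose a solver has accuracy $\varepsilon$ and cost $q<2^{k/3}$. Draw its random seed once, and run the appropriate test with its output on $V_F$. By Proposition 1, this takes at most $(q+1)N+1$ evaluations of $F$. That number is at most $2^{k/2}$ for large $k$.

If the output is an $\varepsilon$-accurate field, then $4\mathcal L(f)\le\gamma n$, and Proposition 3 supplies a witness for $f$. If it is an $\varepsilon$-accurate density, then $X$ itself is a witness and $\sqrt\varepsilon\,d\le n/b^2$. By Lemmas 11 and 12, the test accepts $F(U)$ with probability at least $\frac12e^{-n/b}>2^{-n/8}$.

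The velocity test accepts only strings in the range of $F$, so it accepts a uniform string with probability at most $2^{-n}$. The density test does so with probability at most $2^{-2n/3}$. Either case contradicts Lemma 13. ∎

Theorems 5 and 6 are proved in Appendices H and I. Corollary 7 and Proposition 8 are proved in Appendix J.

## 5 Conclusion

We showed that a convex Langevin diffusion can evaluate a Boolean function and forget its input. As a result, the velocity field and the density of the FPE can be exponentially harder to compute than samples. Strong convexity, good conditioning and smoothness therefore cannot give a polynomial guarantee for self-consistency training.

The results are worst-case statements with large constants. They do not restrict methods that return only samples. A polynomial guarantee for learning the velocity must use a further hypothesis, such as a short horizon, a start near equilibrium, or special structure in the interactions.

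## References

- R. Agrawal, Y.-H. Chen, T. Horel and S. Vadhan. Unifying computational entropies via Kullback-Leibler divergence. *CRYPTO*, 2019.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*, 2017.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker-Planck equation. *Mach. Learn.: Sci. Technol.*, 2023.
- P. Cattiaux, G. Conforti, I. Gentil and C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
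- S. Chen, J. Li, Y. Li and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.
- S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 2017.
- E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
- H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- Z. Hu, Z. Zhang, G. Karniadakis and K. Kawaguchi. Score-based physics-informed neural networks for high-dimensional Fokker-Planck equations. arXiv:2402.07465, 2024.
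- A. Jentzen, D. Salimova and T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci.*, 2021.
- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker-Planck equation. *SIAM J. Math. Anal.*, 1998.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- L. Li, S. Hurault and J. Solomon. Self-consistent velocity matching of probability flows. *NeurIPS*, 2023.
- Q. Li and H. Liu. Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745, 2026.
- S. Liu, W. Li, H. Zha and H. Zhou. Neural parametric Fokker-Planck equation. *SIAM J. Numer. Anal.*, 2022.
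- P. Mokrov, A. Korotin, L. Li, A. Genevay, J. Solomon and E. Burnaev. Large-scale Wasserstein gradient flows. *NeurIPS*, 2021.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Z. Shen and Z. Wang. Entropy-dissipation informed neural network for McKean-Vlasov type PDEs. *NeurIPS*, 2023.
- Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi and H. Hassani. Self-consistency of the Fokker-Planck equation. *COLT*, 2022.
- M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.
- D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.
- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

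## Appendix A. Proof of Proposition 1

Near any point, either $G_j$ vanishes identically or the signs indexed by $\mathcal I_j$ are constant. Thus $V_F$ is smooth, and its germ at $(x,y)$ is determined by $F(\operatorname{sign}x)$. Clearly $V_F(0)=0$ and $\nabla V_F(0)=0$.

We have $|G_j|\le1$, $|\partial_iG_j|\le C/(pA)$ and $|\partial_i\partial_{i'}G_j|\le C/(pA)^2$. These derivatives vanish unless their indices lie in $\mathcal I_j$. Put $\Psi=A^2\sum_j\psi(y_j/A)G_j(x)$. Locality and $p=Mk$ give
$$
|\Psi|\le CA^2n,\qquad|\nabla\Psi|\le CA\sqrt n .
$$
The block $\nabla^2_{yy}\Psi$ is diagonal, with entries at most $\sigma/2$ in absolute value. The absolute row and column sums of $\nabla^2_{xy}\Psi$ are at most $Ck/p$, and those of $\nabla^2_{xx}\Psi$ are at most $Ck^2/p^2$. Moreover $\|\nabla^j\vartheta\|_{\rm op}\le C_j(S\sqrt n)^{-j}$. The product rule gives $|\nabla(\vartheta\Psi)|\le CA\sqrt n$ and
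$$
\|\nabla^2(\vartheta\Psi)\|_{\rm op}\le\frac\sigma2+\frac CM+\frac{CA}S+\frac{CA^2}{S^2}\le\sigma .
$$
The other terms of (4) have Hessian between $\lambda_1I$ and $\lambda_3I$. Since $\lambda_1-\sigma=1$ and $\lambda_3+\sigma=\kappa$, we get $V_F\in\mathcal V_{3n}(\kappa)$.

Now fix $k$ and $M$. Call a function a *local sum* if it has $O(n)$ terms, each bounded with all its derivatives and depending on $O(1)$ variables, and each variable occurs in $O(1)$ terms. By Cauchy-Schwarz, its derivatives of order $0$, $1$ and $j\ge2$ have operator norms $O(n)$, $O(\sqrt n)$ and $O(1)$. Multiply it by a function whose $j$th derivative is $O(n^{-j/2})$ for all $j\ge0$. The product then has bounded derivatives of every order at least two.

This applies to $\vartheta\Psi$ and to each term of
$$
\Delta(\vartheta\Psi)=\vartheta\,\Delta\Psi+\frac4{nS^2}\,\Theta'\Big(\frac{|x|^2}{nS^2}\Big)\,x\cdot\nabla_x\Psi+\Psi\,\Delta\vartheta .
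$$
Here $x\cdot\nabla_x\Psi$ is a local sum because $\chi'$ has compact support. Also $\Delta\vartheta=2\Theta'(u)/S^2+4u\Theta''(u)/(nS^2)$ with $u=|x|^2/(nS^2)$, which has the required decay of derivatives. The remaining terms of (4) are separable and satisfy the bounds directly. ∎

## Appendix B. Proof of Proposition 2

**The input block.** Let $g=x_0/\sqrt s$, so that $e^{-\lambda_2t}x_0=Sr(t)g$. Proposition 1 and variation of constants give
$$
|x_t-Sr(t)g|\le CA\sqrt n+|\xi_t|+|\xi_0|. \tag{10}
$$
This proves the first claim.

**The coupling.** Define $a_j(t)=\vartheta(x_t)G_j(x_t)$ and $\bar a_j(t)=\bar\vartheta(t)w_j$.

First let $t\le t_1+1$, so that $r(t)\ge2/5$. Call $i$ *bad* if $U_ix_{t,i}<pA$. For a bad $i$, either $Sr(t)|g_i|\le2pA$ or $|x_{t,i}-Sr(t)g_i|\ge pA$. The first event has probability at most $C/p^2$. By (10), the second holds for at most $Cn/p^2$ indices in expectation. If $\mathcal I_j$ contains no bad index, then $G_j(x_t)=w_j$. Hence
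$$
\|G(x_t)-w\|^2\le Ckn/p^2\le Cn/p .
$$
The function $u\mapsto\Theta(u^2)$ is Lipschitz. It is also bounded and Lipschitz in $\log u$, so $|\Theta(r^2u^2)-\Theta(r^2)|\le C|u-1|$ for all $r,u\ge0$. Using (10) and $\||g|/\sqrt n-1\|\le Cn^{-1/2}$, we obtain $\|\vartheta(x_t)-\bar\vartheta(t)\|\le C(A/S+n^{-1/2})$. Therefore
$$
\|a(t)-\bar a(t)\|\le C\sqrt n\,(p^{-1/2}+n^{-1/2}),\qquad t\le t_1+1. \tag{11}
$$

Now let $t\ge t_1+1$, so that $r(t)\le3/4$. If $|g|\le1.1\sqrt n$ and $|\xi_0|,|\xi_t|\le2\sqrt n$, then (10) gives $|x_t|<S\sqrt n$. In that case $\vartheta$ vanishes near $x_t$. Gaussian concentration yields
$$
\mathbb P(\vartheta\text{ does not vanish near }x_t)\le3e^{-2cn},\qquad t\ge t_1+1. \tag{12}
$$

**The output block.** The drift of $y_j$ is $\Phi(y_j,a_j)$, where
$$
\Phi(u,a)=-Av'(u/A)+Aa\,\psi'(u/A).
$$
It differs from $-\lambda_3y_j$ by at most $CA$. At time $t_0=t_1-\log p$ we have $\sqrt s\,e^{-\lambda_3t_0}=2Ap^{\lambda_3-2}\le2A$. Thus $\|y_{t_0}\|\le CA\sqrt n$.

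Compare $y_t$ with $\bar y_t=A\varphi(t)w+\zeta_t$. This process has the same noise, and its drift is $-\lambda_1\bar y_t+\lambda_1A\bar a(t)$. If $|\zeta_j|\le A$, then $|\bar y_j|\le2A$ and the drift of $\bar y_j$ equals $\Phi(\bar y_j,\bar a_j)$. Otherwise the two differ by at most $C|\zeta_j|\le C\zeta_j^2/A$. Moreover
$$
|\Phi(u,a_j)-\Phi(u,\bar a_j)|\le CA|a_j-\bar a_j|,\qquad\partial_u\Phi(u,\bar a_j)\le-\lambda(t),
$$
where $\lambda(t)=\lambda_1-\sigma\bar\vartheta(t)/2\ge1$. Hence, for almost every $t$,
$$
\frac d{dt}|y_j-\bar y_j|\le-\lambda(t)|y_j-\bar y_j|+CA|a_j-\bar a_j|+C\zeta_j^2/A .
$$
Integrate over $[t_0,t_1+1]$, and use Minkowski's inequality and (11). This gives
$$
\|y_{t_1+1}-\bar y_{t_1+1}\|\le CA\sqrt n\,(p^{-1/2}+n^{-1/2}).
$$
After $t_1+1$ we have $\lambda(t)=\lambda_1$ and $\bar a=0$. By (5) and (12),
$$
\|y_{T_0}-bw-\zeta_{T_0}\|\le C\sqrt n\,\big(bp^{-1/2}+bn^{-1/2}+Ae^{-cn}+A^{-1}\big).
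$$

**Erasure.** By (10), $\|x_{t_1+1}-\xi_{t_1+1}\|\le CS\sqrt n$. Since $\lambda_1\le5/4$, (5) gives
$$
Se^{-\lambda_2(T_0-t_1)}\le p^3A\,(b/A)^{\lambda_2/\lambda_1}\le b^2p^{3-5/\lambda_1}\le b^2/p .
$$
Variation of constants, Proposition 1 and (12) now give $\|x_{T_0}-\xi_{T_0}\|\le C\sqrt n\,(b^2/p+Ae^{-cn})$.

Finally, $p\ge M$ and $A\le(4Mn)^{5/\sigma}$. Choosing $M$ and then $n_0$ large makes the total squared error at most $\gamma n$. ∎

## Appendix C. Proof of Proposition 3

If $\mathcal L(f)=\mathcal E(f)$, take $X'=X$. By (T), its backward drift is $\nabla V+2\nabla\log\alpha_t=-\nabla V-2f_t^*$. Thus $e=0$ and $\bar e=2(f-f^*)$.

Otherwise $f$ is regular. Write $\rho=\rho^f$ and $\delta=f+\nabla V+\nabla\log\rho$. Along a trajectory $x(t)$ of $f$, differentiating the continuity equation gives the identity of Shen et al. (2022),
$$
\frac d{dt}\nabla\log\rho_t(x(t))=-\nabla\operatorname{div}f_t-(\nabla f_t)^\top\nabla\log\rho_t . \tag{13}
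$$
The flow and its inverse are Lipschitz, and $\alpha_0$ is Gaussian. Hence $\nabla\log\rho_t$ is locally Lipschitz with linear growth, uniformly in $t$.

Let $X'$ be the unique strong solution with drift $f+\nabla\log\rho=-\nabla V+\delta$. The continuity equation says that $\rho$ solves the linear FPE with this drift. By the superposition principle (Trevisan, 2016), a probability solution with integrable drift is the family of marginals of a weak solution. Uniqueness then gives $X_t'\sim\rho_t$. By (T), the backward drift is $-f+\nabla\log\rho=-\nabla V-2f+\delta$. Thus $e_t=\bar e_t=\delta(t,X'_t)$, and both energies equal $R(f)$.

In both cases, monotonicity of $\nabla V$ gives $|X_t'-X_t|\le\int_0^t|e_r|dr$. If $\nabla^2V\succeq I$, then
$$
\frac d{dt}|X'_t-X_t|^2\le-2|X'_t-X_t|^2+2|X'_t-X_t||e_t|\le|e_t|^2 .
$$
These inequalities give the two distance bounds. ∎

## Appendix D. Proof of Lemma 9

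Let $\bar X=(\xi_{T_0},bw+\zeta_{T_0},\tau_{T_0})$. Its law given $w$ is $K_{w,T_0}$. Proposition 2 and (8) give $\|X'_{T_0}-\bar X\|^2\le4\gamma n$.

Since $z\cdot\nabla V_F(z)\ge0$, Itô's formula gives $\|z_r\|^2\le\|z_{T_0}\|^2+6n\theta\le Cb^2n$ on $[T_0,T]$. Hence $\|\nabla V_F(X_r')\|^2\le Cb^2n$ there. Following the shifted coupling idea of Arnaudon et al. (2006), write
$$
X'_t=\bar X+\sqrt2\,(B_t-B_{T_0})+\int_{T_0}^tu_r\,dr,\qquad u_r=\frac{X'_{T_0}-\bar X}{t-T_0}-\nabla V_F(X'_r)+e_r . \tag{14}
$$
Since $\theta/2\le t-T_0\le\theta$,
$$
\int_{T_0}^t\|u_r\|^2dr\le Cn\,(\gamma/\theta+\theta b^2+\gamma)\le Cn/b^2 .
$$
Apply (G) conditionally on the past at time $T_0$, and then average over that past given $w$. Joint convexity of relative entropy proves the first bound.

Given $w$, the sum of the first two terms in (14) has law $K_{w,t}$. The integral has $L^2$ norm at most $C\sqrt n$, and $\Sigma_t\succeq I/2$. This proves the two second-moment bounds.

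Each wrong sign of $y'_t$ contributes at least $b^2$ to $|y'_t-bw|^2$. Hence $\mathbb E\,d_H(\operatorname{sign}y_t',w)\le Cn/b^2$. Subadditivity and concavity of entropy give $H(w\mid X_t')\le2n\,h_2(C/b^2)\le Cn\log b/b^2$.

For $t\le2$, we have $\|x'_t-Sr(t)g\|\le CA\sqrt n$ and $r(t)\ge1$. The count of bad indices in Appendix B then gives at most $Cn/p^2\le n/b^2$ wrong signs in expectation. ∎

## Appendix E. Proof of Lemma 10

Strong convexity gives $\frac d{dt}\|z_t\|^2\le-2\|z_t\|^2+6n$, so $\|z_t\|^2\le3sn$. Together with (8), this implies
$$
\|X'_t-X'_{t'}\|^2\le CJ|t-t'|\qquad\text{for }|t-t'|\le1. \tag{15}
$$
Cover $[1,T]$ by at most $T/\eta$ intervals $[r+\eta,r+2\eta]$, where $r=1-\eta,1,1+\eta,\dots$. Fix one such $r$. Put $r'=(r+3\eta)\wedge T$ and $\mathcal G_t=\sigma(X'_u:t\le u\le r')$.

**A bridge decomposition.** Conditionally on $X'_r$, compare $X'$ on $[r,r']$ with the diffusion that starts at $X_r'$ and has constant drift $-\nabla V_F(X_r')$. By (G) and (15), the expected relative entropy is at most $E_r/4$, where
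$$
E_r:=\int_r^{r'}\|\nabla V_F(X'_r)-\nabla V_F(X'_t)+e_t\|^2dt\le CJ\eta^2+2\int_r^{r'}\|e_t\|^2dt .
$$
Almost every time lies in at most three of the intervals $[r,r']$. Hence $\sum_rE_r\le CJT\eta+6\gamma n\le C\gamma n$.

Given its endpoint, the comparison process is a Brownian bridge, so its backward drift is $(X'_r-x)/(t-r)$. Relative entropy does not increase under restriction to $[r+\eta,r']$, and it is invariant under time reversal. Apply the converse part of (G). In the filtration $\mathcal G_t\vee\sigma(X_r')$, the backward drift of $X'$ is
$$
\frac{X'_r-X'_t}{t-r}+\tilde u_t,\qquad\text{with}\quad\int_{r+\eta}^{r'}\|\tilde u_t\|^2dt\le E_r .
$$
The drift in the smaller filtration $\mathcal G_t$ is the conditional expectation of this one. It also equals $D_t$, since $D_t$ is $\mathcal G_t$-measurable. By uniqueness of the semimartingale decomposition, for almost every $t\in[r+\eta,r']$,
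$$
D_t=\Lambda_t+u_t,\qquad\Lambda_t=\frac{m_t-X'_t}{t-r},\qquad m_t=\mathbb E[X_r'\mid\mathcal G_t],
$$
with $\int_{r+\eta}^{r'}\|u_t\|^2dt\le E_r$.

**Increments.** The function $\ell(t)=\|X'_r-m_t\|^2$ is nondecreasing, and it is at most $CJ\eta$ by (15). For $t\le t'$, orthogonality gives $\|m_t-m_{t'}\|^2=\ell(t')-\ell(t)$. Jensen's inequality gives $\|m_{t'}-X'_{t'}\|^2\le CJ\eta$. So for $r+\eta\le t\le t'\le(t+h)\wedge r'$,
$$
\|\Lambda_t-\Lambda_{t'}\|^2\le C\Big(\frac{\ell((t+h)\wedge r')-\ell(t)}{\eta^2}+\frac{Jh}{\eta^2}+\frac{Jh^2}{\eta^3}\Big).
$$
By monotonicity, the integral in $t$ of the first numerator is at most $CJ\eta h$. The whole right side therefore integrates to at most $CJh/\eta$.

The terms $u_t$ and $u_{t'}$ contribute at most $CE_r$ to the averaged double integral in the lemma. Summing over $r$ gives the bound $CJTh/\eta^2+C\gamma n\le C\gamma n$. ∎

## Appendix F. Proof of Lemma 12

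Write $K_w=K_{w,T}$. For fixed $Y$, at most $e^{2nh_2(1/(2b))}$ strings $w$ satisfy the second condition of (7). Hence a uniform string is accepted with probability
$$
2^{-2n}\sum_w\int K_w(Y)\,\mathbf 1_{(7)}\,dY\le2^{-n}e^{n/b}e^{2nh_2(1/(2b))}\int\rho\le2^{-2n/3}.
$$

For the second claim, take $\mu$ from (3). On an extension of the probability space, choose $\hat X\sim\mu$ with $\|\hat X-X_T'\|^2\le\varepsilon d\le n/b^2$.

**The pair $(w,\hat X)$ often satisfies (7).** Let $\nu=\mathbb EK_w$. Then $\nu\ge2^{-n}K_w$ for every $w$ in the range of $F$. We have three bounds:

- $\rho(\hat X)\ge e^{-\varepsilon d}\mu(\hat X)$ with probability at least $1/4$, by (3).
- $\mu(\hat X)<\nu(\hat X)/16$ with probability at most $1/16$, since $\int\nu=1$.
- $d_H(\operatorname{sign}\hat y,w)>n/b$ with probability at most $C/b\le1/16$, since $\|\hat y-bw\|^2\le Cn$.

As $e^{-\varepsilon d}/16\ge e^{-n/b}$, the pair satisfies (7) with probability at least $1/8$.

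**Its law is close to the law produced by the test.** The relative entropy between the two is
$$
\hat{\mathcal K}=\mathbb E[-\log K_w(\hat X)]-H(\hat X\mid w).
$$
With $X_T'$ in place of $\hat X$, this expression is at most $Cn/b^2$ by Lemma 9. Since $-\log K_w$ is quadratic, Lemma 9 and Cauchy-Schwarz give
$$
\mathbb E[-\log K_w(\hat X)]-\mathbb E[-\log K_w(X_T')]\le C\sqrt{\varepsilon d}\,\sqrt d\le Cn/b^2 .
$$
For the entropies, (3) gives
$$
H(\hat X\mid w)\ge H(\mu)-H(w)\ge H(X_T')-H(w)-\varepsilon d=H(X_T'\mid w)-H(w\mid X_T')-\varepsilon d .
$$
Thus $\hat{\mathcal K}\le Cn\log b/b^2$. By (P), the test accepts with probability at least $\exp(-8(\hat{\mathcal K}+\log2))\ge e^{-n/b}$. ∎

## Appendix G. Proof of Lemma 13

The view of the test consists of its coins, its input $w$, and the answers it receives. Let $P_1$ be the law of the view when $w=F(U)$, and $P_0$ its law when $w$ is independent and uniform.

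For a block $l$ of size $m_l$, let $q_l$ be the number of distinct inputs queried in that block. Let $N_l$ count those whose value equals the $l$th block of $w$. Given the queried values, the $l$th block of $F(U)$ equals that of $w$ with probability
$$
(1-q_l2^{-m_l})\,2^{-2m_l}+N_l2^{-m_l}.
$$
These events are independent across blocks. Hence $dP_1/dP_0\le\prod_l(1+2^{m_l}N_l)$.

Under $P_0$, answer the fresh queries to each block from an independent list of uniform values. This bounds the $N_l$ by independent binomial variables $\bar N_l$ with means at most $2^{k/2-2m_l}\le2^{-3m_l/2}$. Therefore
$$
\mathbb E(1+2^{m_l}\bar N_l)^{3/2}\le\sqrt2\,\big(1+2^{3m_l/2}\,\mathbb E\bar N_l^2\big)\le3\sqrt2<5 .
$$
Hölder's inequality gives $P_1(\text{accept})\le5^{2n/(3k)}\,2^{-n/6}$, which is at most $2^{-n/8}$ for $k\ge40$. ∎

## Appendix H. Proof of Theorem 5

We let $z$ diffuse almost freely until its variance reaches $s$. The growth of $|\tau|^2$ serves as a clock that then switches on $V_F$.

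**The potential.** Use the construction in the proof of Theorem 4, with $\kappa=2$ and $k=\lfloor\bar\kappa^{1/(21C_0)}\rfloor$. Then $s^{21}\le\bar\kappa$. Below, $s$ and $T$ denote the parameters of that construction. Put
$$
n=\lfloor d/(2s^{25})\rfloor,\qquad d'=d-3n,\qquad\beta=s^{-15}.
$$
Then $n\ge k$ and $ns^{25}\le d'\le d\le4ns^{25}$.

Choose a smooth convex $\Gamma$ that vanishes on $(-\infty,0]$, has $\Gamma'=1$ on $[\beta d's^{-4},\infty)$, and satisfies $\Gamma''\le2s^4/(\beta d')$. Define
$$
\tilde V(z,\tau)=\Gamma\big(\Xi(z,\tau)\big)+\frac\beta2\big(|z|^2+|\tau|^2\big),\qquad\Xi=V_F(z)+\frac\beta2\big(|\tau|^2-d's\big).
$$
The function $\Xi$ is convex. Since $\nabla^2V_F\preceq2I$ and $\min V_F=0$, we have $|\nabla V_F|^2\le4V_F$. Wherever $\Gamma''(\Xi)\ne0$, it follows that
$$
|\nabla\Xi|^2\le4\big(V_F+\beta|\tau|^2/2\big)\le4\beta d's .
$$
Hence $\beta I\preceq\nabla^2\tilde V\preceq(8s^5+3)I\preceq s^6I$, and $\nabla\tilde V(0)=0$. Thus $\tilde V(\cdot/\sqrt\beta)\in\mathcal V_d(\bar\kappa)$. This is the hard potential.

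Put $s_0=1/(\beta\bar\kappa)\le1$ and $t_*=(s-s_0)/2$, so that $t_*+T\le s$. The horizon in the theorem is $\beta(t_*+T)\le1$. Divide space by $\sqrt\beta$ and time by $\beta$. This gives the FPE for $\tilde V$ with initial law $\mathcal N(0,s_0I)$ and horizon $t_*+T$.

Both losses are invariant under this scaling, and so are entropy differences and density ratios. Squared distances are multiplied by $s^{15}$. An accurate output therefore becomes either a field with $\mathcal L(f)\le ds^{-84}\le ns^{-17}$, or an $s^{-69}$-accurate density.

**The clock.** Let $\tilde X=(\tilde z,\tilde\tau)$ be the Langevin diffusion of $\tilde V$. We have $z\cdot\nabla_z\tilde V\ge0$ and $\nabla_\tau\tilde V=\beta(1+\Gamma'(\Xi))\tau$. For $t\le s$, Itô's formula gives $\mathbb E|\tilde z_t|^4\le C(sn)^2$, $\mathbb E|\tilde\tau_t|^4\le C(sd')^2$, and
$$
\big\||\tilde\tau_t|^2-d'(s_0+2t)\big\|\le C\big(s\sqrt{d'}+\beta s^2d'\big).
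$$
Consequently
$$
\Big\|\frac{\Xi(\tilde X_t)}{\beta d'}-(t-t_*)\Big\|\le C\Big(\frac{sn}{\beta d'}+\frac s{\sqrt{d'}}+\beta s^2\Big)\le Cs^{-9}.
$$
If $|t-t_*|\ge2s^{-4}$, Chebyshev's inequality shows that $\Gamma'(\Xi(\tilde X_t))=\mathbf 1_{t\ge t_*}$, except with probability $Cs^{-10}$.

Define the drift mismatch $e^0(t,\cdot)=\nabla\tilde V-\mathbf 1_{t\ge t_*}\nabla V_F$. It satisfies
$$
|e^0(t,z,\tau)|\le2\,|\Gamma'(\Xi)-\mathbf 1_{t\ge t_*}|\,|z|+2\beta\,|(z,\tau)| .
$$
Treat the times near $t_*$ separately, and use Cauchy-Schwarz at the other times. This gives
$$
\int_0^{t_*+T}\|e^0(t,\tilde X_t)\|^2dt\le C\big(s^{-4}\cdot sn+s\cdot s^{-5}\cdot sn+\beta^2s^2d\big)\le Cns^{-3}. \tag{16}
$$

**The witnesses.** Let $X$ have drift $-\mathbf 1_{t\ge t_*}\nabla V_F$, with the same starting point and noise as $\tilde X$. Then $X_{t_*}\sim\mathcal N(0,sI)$. Monotonicity of $\nabla V_F$ and (16) give $\|\tilde X_t-X_t\|^2\le Cns^{-2}$.

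For large $s$, the process $\tilde X_{t_*+\cdot}$ is therefore a witness relative to $X_{t_*+\cdot}$. Since $s^{-69/2}d\le n/b^2$, Lemma 12 applies to an accurate density.

For an accurate field, let $X'$ be given by Proposition 3 applied to $\tilde V$. Then $\|X_t'-\tilde X_t\|^2\le ns^{-16}$. Since $e^0(t,\cdot)$ is $2s^6$-Lipschitz, (16) also holds along $X'$, with a larger $C$. Relative to $V_F$, the forward and backward errors of $X'$ are $e-e^0$ and $\bar e-e^0$. Hence $X'_{t_*+\cdot}$ is a witness for $f_{t_*+\cdot}$, and Lemma 11 applies.

A query to $\tilde V$ needs one evaluation of $F$. The number $N$ is still polynomial in $k$, because $d/n\le4s^{25}$. The proof of Theorem 4 now gives cost at least $2^{k/3}$, which proves the theorem. ∎

## Appendix I. Proof of Theorem 6

Take $V_d=V_{F_n}$, with $b\ge\max\{20,3/c_0\}$ sufficiently large and $\varepsilon=\gamma/12$. Since $k$ is fixed, $s$, $T$, $h$ and $N$ are constants. Item 1 follows from (4) and Proposition 1. We may assume that $\kappa$ is rational, by decreasing it.

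Given an accurate network of size $q$, Proposition 3 and Lemmas 11 and 12 show that the corresponding test accepts $F_n(U)$ with probability at least $e^{-n/b}$. It remains to implement the test by a Boolean circuit.

The network is $2^{\mathrm{poly}(q)}$-Lipschitz. On inputs of norm at most $2^j$, it can be evaluated to accuracy $2^{-j}$ in time $\mathrm{poly}(q,d,j)$. The same holds for $\nabla V_F$. We discard the event that some standard Gaussian coordinate exceeds $d$ in absolute value, which has probability $e^{-\Omega(d^2)}$. We round the remaining random variables and the fixed constants to $\mathrm{poly}(q,d)$ bits.

In the velocity test, this computes $Y_0$ to accuracy $2^{-3n}$. The last step of (6) adds Gaussian noise of constant variance. So all signs are correct, except with probability $Cn2^{-3n}/\sqrt h$. The coins for the sign flips can be approximated to the same accuracy. We obtain a circuit of size $\mathrm{poly}(q,d)$ that inverts $F_n$ with probability at least $e^{-n/b}-2^{-n}>2^{-c_0n}$. Assumption 1(a) forces $q\ge2^{c_1d}$.

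In the density test, $K_{w,T}(Y)\ge e^{-\mathrm{poly}(d)}$ on the retained event. Outside an event of probability $2^{-n}$, a circuit of size $\mathrm{poly}(q,d)$ can therefore accept whenever (7) holds, and reject whenever (7) fails with $4\rho$ in place of $\rho$. By the first calculation in Appendix F, it accepts a uniform string with probability at most $4\cdot2^{-2n/3}+2^{-n}\le2^{-n/2}$. Assumption 1(b) again forces $q\ge2^{c_1d}$.

For the last statement, apply the construction of Appendix H to $F_n$, with $M$ large and $\bar\kappa=s^{21}$. The ratio $d/n$ is bounded by a constant, so the same argument applies. ∎

## Appendix J. Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7.* We verify (3) in each case.

1. Let $\|\hat\rho-\alpha_T\|_{L^1}\le1/2$. Then $\alpha_T\{\hat\rho<\alpha_T/4\}\le2/3$. The function $\rho=\hat\rho_+/2$ has mass at most one, and $\rho\ge\alpha_T/8$ with $\alpha_T$-probability at least $1/3$. Take $\mu=\alpha_T$.
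2. We have $\int\alpha_T(\log(\alpha_T/\rho))_+\le\varepsilon d/2+1/e$. Markov's inequality gives (3) with $\mu=\alpha_T$.
3. Take $\mu=\rho$ and apply (H).
4. Let $J_0=\int|\nabla\log\alpha_0+\nabla V|^2\alpha_0\le Csd$. For convex $V$, the JKO iterate $\rho$ satisfies $W_2(\rho,\alpha_T)\le(T/m)\sqrt{J_0}$, and its relative Fisher information is at most $J_0$ (Ambrosio et al., 2008, Theorems 3.1.6 and 4.0.4). Since $\alpha_T$ has second moment at most $sd$, we get $\mathrm{FI}(\rho)\le2J_0+2\int|\nabla V|^2\rho\le Csd$. Item 3 applies. ∎

*Proof of Proposition 8.* Put $\delta=c\varepsilon^3$. Run the Euler scheme for the Langevin diffusion with $m=\lceil Cs^2/\delta\rceil$ steps. Its output is $\Phi(g)$, where $g$ is a standard Gaussian in $\mathbb R^{(m+1)d}$. Synchronous coupling and strong convexity give $\|\Phi(g)-X_T\|^2\le CsdT/m\le\delta d$.

Each Euler step is a contraction. Hence the squared Frobenius norm of $\nabla\Phi$ is at most $(s+2T)d\le3sd$. Truncating the Hermite expansion of $\Phi$ at degree $r=\lceil3s/\delta\rceil$ therefore incurs squared $L^2$ error at most $\delta d$.

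There are at most $L=((m+1)d+1)^r$ vector coefficients. Estimate them by averaging over $L'$ independent runs of the scheme. By hypercontractivity, a normalized Hermite polynomial of degree at most $r$ has fourth moment at most $9^r$. Also $(\mathbb E|\Phi|^4)^{1/2}\le Csd$. The expected total squared error is thus at most $CL3^rsd/L'$.

Take $L'=\lceil CL3^rs/\delta\rceil$. With probability at least $1/2$, the estimated polynomial $\hat\Phi$ satisfies $W_2^2(\mathrm{Law}\,\hat\Phi(g),\alpha_T)\le C\delta d$.

Return $\rho=\mathrm{Law}\,\hat\Phi(g)*\mathcal N(0,\frac\varepsilon4I)$, which can be evaluated without further queries. For small $c$ we have $W_2^2(\rho,\alpha_T)\le\varepsilon d$. Since $\mathrm{FI}(\rho)\le4d/\varepsilon$, fact (H) gives
$$
H(\alpha_T)\le H\big(\alpha_T*\mathcal N(0,\tfrac\varepsilon4I)\big)\le H(\rho)+\sqrt{C\delta d}\,\sqrt{4d/\varepsilon}\le H(\rho)+\varepsilon d .
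$$
So (3) holds with $\mu=\rho$, and the cost is $mL'=(2ds/\varepsilon)^{O(s/\varepsilon^3)}$. ∎
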